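# On the Limits of Single-Timescale Actor-Critic: Critic Variance Forces $\epsilon^{-3}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2024) derived an $O(\epsilon^{-3})$ sample complexity for single-timescale actor-critic from smoothness, gradient domination and sufficient exploration. They hypothesized that a constant critic step size, analyzed through the critic's bias, could give $O(\epsilon^{-2})$. We show that under these three assumptions the exponent $3$ **cannot be improved**. We construct one four-state MDP and a two-parameter softmax policy on which the algorithm needs $\Omega(\epsilon^{-3}/\log^2(1/\epsilon))$ samples for **every** deterministic schedule whose actor steps are at most a constant times its critic steps. The cause is the critic's variance. The same actor needs only $O(\epsilon^{-1})$ samples with an exact critic, and $O(\epsilon^{-2})$ with a much **slower** critic. We also show that actor steps $k^{-\alpha}$ and critic steps $k^{-\nu}$, $0\le\nu\le\alpha<1$, have worst-case rate $k^{-\min(\alpha/2,\,1-\alpha)}$, up to a logarithm.

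## 1 Introduction

An actor-critic algorithm improves a policy using Q-values that it learns from the same samples. The critic errs in two ways: it lags behind the changing policy, and it fluctuates because its targets are random. A larger critic step reduces the lag and increases the fluctuations.

Kumar et al. (2024) balanced these errors with steps of order $k^{-2/3}$ and obtained a sub-optimality of $O(k^{-1/3})$. They asked whether this can be improved. Since the actor's update is linear in the critic, they suggested that only the critic's bias should matter. A constant or slowly decaying critic step might then give a sample complexity of $O(\epsilon^{-2})$.

We show that this fails for general smooth softmax policies satisfying their assumptions. The actor accumulates the critic's fluctuations, and speeding up the critic does not make the accumulated noise smaller. Gradient domination guarantees a direction of improvement at each iterate, but following that direction may require staying in a narrow channel. In our example, reaching accuracy $\epsilon$ requires passing about $1/\epsilon$ barriers through a channel of width about $\epsilon$. Staying in the channel costs about $\epsilon^{-2}$ samples per barrier.

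**The contributions are the following.**

1. **A Lower Bound for Arbitrary Schedules.** On one fixed instance, all deterministic actor steps $\eta_k$ and critic steps $\beta_k$ with $\eta_k=O(\beta_k)$ need $\tilde\Omega(\epsilon^{-3})$ samples. The schedules need not be monotone, and they may depend on $\epsilon$ and on the instance.

2. **Exact Rates for Polynomial Schedules.** A constant critic step is admissible, as Kumar et al. expected, but gives no gain. When the critic is at least as fast as the actor, $2/3$ is the unique optimal actor exponent.

3. **Variance as the Cause.** On the hard instance, a constant critic step and $\eta_k\propto k^{-1/2}$ give a bias of $\tilde O(k^{-1/2})$, while the sub-optimality is $\tilde\Theta(k^{-1/4})$. A slow critic attains $O(k^{-1/2})$.

### 1.1 Related works

**Single-Timescale Actor-Critic.** Olshevsky and Gharesifard (2023) and Chen and Zhao (2023) prove rates of convergence to stationary points. After Kumar et al. (2024), the complexity $\epsilon^{-2}$ was reached by changing the algorithm. Kumar et al. (2026) add momentum to the critic and a sample buffer. Hamza and Chen (2026) obtain $\tilde O(\epsilon^{-2})$ with an off-policy critic and natural-gradient or policy-iteration updates. These upper bounds leave open whether the unmodified algorithm can do as well.

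**Lower Bounds under Gradient Domination.** Yuan et al. (2022) prove an $\tilde O(\epsilon^{-3})$ bound for vanilla policy gradient. Fatkhullin et al. (2022, Proposition 2) show that the exponent is tight for the scalar recursion used in such proofs. Masiha et al. (2026) give oracle lower bounds under Polyak–Łojasiewicz conditions whose variance term matches the upper bound for SGD. For policy optimization, Cesani et al. (2026) prove an $\Omega(\epsilon^{-2})$ bound. These results do not imply our main theorem. On our instance, stochastic policy gradient with true Q-values converges at rate $1/k$, and all of the difficulty is created by the temporal-difference (TD) critic.

**Entropic Barriers and Timescales.** It is well known that transverse noise can obstruct motion through a narrow passage; see Zwanzig (1992) for diffusions and Liu et al. (2025) for SGD. Our construction makes this effect compatible with gradient domination at every accuracy. Running the critic more slowly than the actor was studied by Bhatnagar et al. (2023). Our upper bound uses the corrector technique of stochastic approximation (Benveniste et al., 1990; Konda and Tsitsiklis, 2004).

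*Table 1: Sample complexity on the hard instance.*

| Critic | Actor step $\eta_k$ | Critic step $\beta_k$ | Sample complexity |
|---|---|---|---|
| Exact | constant | none | $O(\epsilon^{-1})$ |
| TD | $k^{-1/2}$ | $k^{-1/2}$ or constant | $\tilde\Theta(\epsilon^{-4})$ |
| TD | $k^{-2/3}$ | $k^{-2/3}$ or constant | $\Theta(\epsilon^{-3})$ |
| **TD** | **arbitrary** | **arbitrary, $\Omega(\eta_k)$** | $\tilde\Omega(\epsilon^{-3})$ |
| TD | constant | $k^{-1}$ | $O(\epsilon^{-2})$ |

## 2 Preliminaries

Consider a finite MDP with kernel $P$, reward $\|R\|_\infty\le1$, discount factor $\gamma$ and initial distribution $\mu$. For a policy $\pi$, let $J^\pi$ be its return, $Q^\pi$ its Q-function, and $d^\pi=(1-\gamma)\mu^T(I-\gamma P^\pi)^{-1}$ its occupation measure. Unmarked norms are Euclidean.

We use softmax policies with general logits,
$$\pi_\theta(a|s)\propto e^{\ell_\theta(s,a)},\qquad \theta\in\mathbb R^d .$$
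Write $J(\theta)=J^{\pi_\theta}$ and $J^*=\sup_\theta J(\theta)$. For iterates $\theta_k$, write $J^k=J(\theta_k)$ and $Q^k=Q^{\pi_{\theta_k}}$.

**Assumption 2.1 (Smoothness).** The logits are $C^2$ in $\theta$, with bounded first and second derivatives.

It follows that $\pi_\theta$, $d^{\pi_\theta}$, $Q^{\pi_\theta}$ and $J$ have bounded first and second derivatives. As in Kumar et al. (2024), gradient domination is required along the iterates.

**Assumption 2.2 (Gradient Domination).** There is a constant $c_g$ such that $J^*-J^k\le c_g\|\nabla J^k\|$ almost surely for all $k$.

## 3 Main

We study the following algorithm. For the tabular logits $\ell_\theta(s,a)=\theta(s,a)$, it is Algorithm 1 of Kumar et al. (2024).

> **Algorithm 1: Actor-Critic**
>
> **Input:** deterministic steps $\eta_k,\beta_k\in[0,1]$, and $\theta_0,Q_0$ with $\|Q_0\|_\infty\le(1-\gamma)^{-1}$.
>
> For $k=0,1,\dots$:
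>
> 1. Draw $s\sim d^{\pi_{\theta_k}}$, $a\sim\pi_{\theta_k}(\cdot|s)$, $s'\sim P(\cdot|s,a)$ and $a'\sim\pi_{\theta_k}(\cdot|s')$.
> 2. Set $\theta_{k+1}=\theta_k+\frac{\eta_k}{1-\gamma}\big[Q_k(s,a)-\sum_b\pi_{\theta_k}(b|s)Q_k(s,b)\big]\nabla\ell_{\theta_k}(s,a)$.
> 3. Set $Q_{k+1}(s,a)=Q_k(s,a)+\beta_k[R(s,a)+\gamma Q_k(s',a')-Q_k(s,a)]$, and keep the other entries.

Our examples have $\ell_\theta=\log\pi_\theta$, so the lower bounds also apply to the usual score-function actor.

Let $D^\pi$ be the diagonal matrix with entries $d^\pi(s)\pi(a|s)$, let $P_\pi$ be the state-action transition matrix, and put $M_\theta=D^{\pi_\theta}(I-\gamma P_{\pi_\theta})$.

**Assumption 3.1 (Sufficient Exploration).** There is $\lambda>0$ such that $\langle e,M_\theta e\rangle\ge\lambda\|e\|^2$ for all $\theta$ and $e$.

**Why General Logits.** Taking $e$ to be a coordinate vector gives $d^\pi(s)\pi(a|s)\ge\lambda$. So if some action is sub-optimal, Assumption 3.1 rules out convergence to the unrestricted optimum, as Hamza and Chen (2026, Lemma C.2) observe. We therefore work with restricted policy classes and their own optimum $J^*$, for which the three assumptions are consistent with convergence.

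The *hard instance* is defined in Section 4. It has four states, two actions, $\gamma=1/2$ and $d=2$, and its Q-function does not depend on the policy. The critic starts at the true Q-function, except that one entry, whose true value is $0$, may start anywhere in $[-1,1]$. Our results hold for every such start, including the exact one.

**Theorem 3.2 (Main Result).** *The hard instance satisfies Assumptions 2.1, 2.2 and 3.1, with constants independent of the step sizes. There are $c,\epsilon_0>0$ with the following property. Let $\epsilon<\epsilon_0$, $\Gamma\ge1$ and*
$$T\le\frac{c\,\epsilon^{-3}}{\Gamma^2\log^2(1/\epsilon)} .$$
*If $\eta_k\le\Gamma\beta_k$ for all $k<T$, then*
$$\Pr\Big(\min_{k\le T}\,(J^*-J^k)\le\epsilon\Big)\le\epsilon .$$

For polynomial schedules we have matching bounds.

**Theorem 3.3 (Exact Rates).** *Let $\eta_k=\bar\eta(k+1)^{-\alpha}$ and $\beta_k=\bar\beta(k+1)^{-\nu}$, where $\bar\eta,\bar\beta\in(0,1]$, $0<\alpha<1$ and $0\le\nu\le\alpha$.*

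*(a) Consider any instance satisfying the three assumptions. If $\nu=\alpha$, let $\bar\eta/\bar\beta$ be sufficiently small. Then*
$$J^*-EJ^k=O\big(k^{-\alpha/2}+k^{-(1-\alpha)}\big).$$

*(b) On the hard instance,*
$$J^*-EJ^k=\Omega\big(k^{-\alpha/2}/\log k+k^{-(1-\alpha)}\big).$$

The best rate in this family is thus $\Theta(k^{-1/3})$, with no logarithmic gap, and it is attained only at $\alpha=2/3$. The next result identifies the cause.

**Theorem 3.4 (The Role of Variance).** *On the hard instance, let $\eta_k=\bar\eta(k+1)^{-\alpha}$ with $0\le\alpha<1$ and $\bar\eta>0$ sufficiently small.*

*(a) If $Q_k=Q^k$ for all $k$, then $J^*-EJ^k=O(k^{-(1-\alpha)})$.*

*(b) If $\alpha=0$ and $\beta_k=48/(k+48)$, then $J^*-EJ^k=O(k^{-1/2})$.*

*(c) If $\beta_k$ is a positive constant, then $\|Q^k-EQ_k\|=O(\eta_k\log k)$.*

A slow critic is not a remedy on every instance, because the actor's own sampling noise can play the same role.

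**Proposition 3.5.** *There is a five-state instance satisfying the three assumptions on which the conclusion of Theorem 3.2 holds with $\Gamma=1$ and no condition relating $\eta_k$ to $\beta_k$.*

The lower bound has three components.

1. **A landscape with gates.** We build a gradient-dominated return with infinitely many barriers, which can be passed only near a line.
2. **Critic noise.** We show that the critic pushes the actor away from this line unless the actor's progress is spread over many samples.
3. **Counting.** We charge these samples to each barrier separately.

## 4 Convergence Analysis

Write $\theta=(x,y)$, and let $\mathcal F_k$ be the history before the $k$-th sample. The construction uses constants $B\ge3$ and $0<\sigma\le10^{-3}$, fixed in Table 2. Put $\kappa=\sigma/(10B)$. Choose $x_0\ge10$ such that $x^2e^{-x}\le1/(16B)$ for $x\ge x_0-1$.

**The Landscape.** Define
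$$w(x)=xe^{-x},\qquad \varphi(x)=\pi+\int_{x_0}^x\frac{e^t}{t^2}\,dt,\qquad \chi=\frac{y^2}{w^2+y^2},$$
$$f(x,y)=e^{-x}\Big(1+\sqrt{w^2+y^2}\Big)+B\,(1+\sin\varphi)\,w^2\chi .\tag{1}$$
We use this formula on the strip $\Theta=[x_0,\infty)\times[-0.3,0.3]$.

**Lemma 4.1 (Landscape).** *The function $f$ extends from $\Theta$ to a smooth function $\mathbb R^2\to(0,1]$ with bounded first and second derivatives. On $\Theta$:*

1. *$e^{-x}\le f\le2e^{-x}$.*
2. *$e^x\partial_xf=-\tau_1+B\chi(\cos\varphi+\tau_2)$ for some $\tau_1\in[1,2]$ and $|\tau_2|\le\frac14$.*
3. *$\partial_yf$ has the sign of $y$, and $e^{-x}\sqrt\chi\le|\partial_yf|\le5Bw$.*
4. *$f\le4\sqrt B\,\|\nabla f\|$.*

The sub-optimality will be proportional to $f$, so the actor must increase $x$. Call a maximal $x$-interval on which $\cos\varphi\ge\frac12$ a *gate*. For large $B$, descent inside a gate increases $x$ on the line $y=0$ and decreases it when $|y|\ge w$.

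**The MDP.** The states are $1,2,\oplus,\ominus$, the actions are $+,-$, and $\mu$ is uniform.

- States $\oplus$ and $\ominus$ are absorbing, with rewards $1$ and $-1$ respectively.
- In state $1$, action $\pm$ has reward $\pm\frac14$ and leads to $\oplus$.
- In state $2$, action $-$ has reward $-1$ and leads to $\oplus$. Action $+$ has reward $0$ and leads to $\oplus$ or $\ominus$ with equal probability.

For every policy,
$$Q^\pi(\oplus,\cdot)=2,\quad Q^\pi(\ominus,\cdot)=-2,\quad Q^\pi(1,\pm)=1\pm\tfrac14,\quad Q^\pi(2,\pm)=0 .$$

Fix a smooth $\psi$ with $\psi(0)=0$ and $0\le\psi'\le\sigma$, such that $\psi'=\sigma$ for $|y|\le0.1$ and $\psi'=0$ for $|y|\ge0.2$. The policy is uniform at $\oplus$ and $\ominus$, and
$$\pi_\theta(+|1)=\tfrac12-\kappa f(\theta),\qquad \pi_\theta(+|2)=\tfrac12+\psi(y).$$
We take $\ell_\theta=\log\pi_\theta$ and $\theta_0=(x_0,0)$. The critic entry with an arbitrary initial value is $q_k:=Q_k(2,+)$.

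For the sampled pair $(s_k,a_k)$, put $W_k=1/\pi_{\theta_k}(a_k|s_k)-1$ and
$$Z_k=W_k\mathbf 1\{s_k=1\},\qquad H_k=W_k\mathbf 1\{s_k=2\},\qquad I_k=\mathbf 1\{(s_k,a_k)=(2,+)\}.$$

**Lemma 4.2 (Actor and Critic Recursions).** *The three assumptions hold, $J^*-J=\kappa f/8$, and $\theta_k\in\Theta$ and $|q_k|\le1$ for all $k$. Moreover,*
$$\begin{aligned}
x_{k+1}&=x_k-\eta_k\kappa Z_k\,\partial_xf(\theta_k),\\
y_{k+1}&=y_k-\eta_k\kappa Z_k\,\partial_yf(\theta_k)+2\eta_kH_k\,q_k\,\psi'(y_k),\\
q_{k+1}&=q_k+\beta_kI_k(\xi_k-q_k),
\end{aligned}\tag{2}$$
*where $\xi_k$ is a uniform sign independent of $\mathcal F_k$ and $(s_k,a_k)$. Both $Z_k$ and $H_k$ lie in $[0,2]$ and have conditional mean $\frac18$, while $I_k$ has conditional mean at least $\frac1{24}$. Finally,*
$$|x_{k+1}-x_k|\le\sigma\eta_ke^{-x_k},\qquad |\kappa Z_k\partial_yf(\theta_k)|\le\sigma w(x_k),\qquad |y_{k+1}-y_k|\le5\sigma\eta_k .\tag{3}$$

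The critic's error thus pushes the actor sideways. Over a window in which the actor steps sum to order one, the critic replaces a fixed fraction of its memory, because $\beta_k\ge\eta_k/\Gamma$. If the window contains $n$ samples, the new noise moves $y$ by at least order $n^{-1/2}$, however the steps are arranged. The next lemma makes this precise.

**Lemma 4.3 (Critic Noise).** *There are absolute constants $p_*,\sigma,c_0>0$, independent of $B$, with the following property. Let $h>0$, $\Gamma\ge1$ and $j<k$ satisfy*
$$3\le\sum_{i=j}^{k-1}\eta_i\le8,\qquad \eta_i\le\Gamma\beta_i\ \ (j\le i<k),\qquad k-j\le\frac{c_0}{\Gamma^2h^2}.$$
*Then $\Pr(|y_k|>h\mid\mathcal F_j)\ge p_*$ on the event $\{w(x_j)\le h/2\}$.*

Split the iterations into consecutive *blocks*, closing each block as soon as its actor steps sum to at least $3$. This partition is deterministic. Given a level $X$, call a completed block *long* if it contains more than
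$$n_*=\frac{c_0\,e^{2X}}{32\,\Gamma^2X^2}$$
iterations.

**Lemma 4.4 (Gate Lemma).** *There are absolute constants $c_1,X_0>0$ with the following property. Let $X\ge X_0$, and let $\eta_k\le\Gamma\beta_k$ for $k<T$. If the first $T$ iterations contain fewer than $e^X$ long blocks, then*
$$\Pr\Big(\max_{k\le T}x_k\ge X+1\Big)\le2Te^{-c_1X^2}.$$

*Proof of Theorem 3.2.* The assumptions hold by Lemma 4.2. Define $X$ by $e^{X+1}=\kappa/(8\epsilon)$. By Lemma 4.1, $J^*-J^k\le\epsilon$ implies $x_k\ge X+1$. For small enough $c$, the bound on $T$ gives $T\le e^Xn_*$, so there are fewer than $e^X$ long blocks. Lemma 4.4 bounds the probability by $2\epsilon^{-3}e^{-c_1X^2}$, which is at most $\epsilon$ for small $\epsilon$. ∎

The proof bounds every $x_k$, so it also covers any convex combination of the iterates.

*Proof of Theorem 3.3(b).* By (3), $e^{x_{k+1}}\le e^{x_k}+2\sigma\eta_k$. Hence $e^{x_T}=O(T^{1-\alpha})$, which gives the second term.

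For the first term, take $\Gamma=\max(1,\bar\eta/\bar\beta)$ and $e^X=KT^{\alpha/2}\log T$. Every block before time $T$ has at most $4/\eta_T$ iterations. If $K$ is a large constant and $T$ is large, no such block is long. By Lemma 4.4, $x_T<X+1$ with probability tending to one, and then $J^*-J^T\ge\kappa e^{-X-1}/8$. ∎

**The Upper Bound.** To allow a fast critic, we modify the Lyapunov term of Kumar et al. (2024). We add a corrector that cancels the first-order effect of the critic's error, and we weight the squared critic error by $(\eta_k/\beta_k)^2$.

**Lemma 4.5 (Lyapunov Recursion).** *In the setting of Theorem 3.3(a), there are constants $c,C>0$ and a sequence $V_k$ such that, for all large $k$,*
$$J^*-EJ^k\le2V_k,\qquad V_{k+1}\le V_k-c\eta_kV_k^2+C\eta_k^2 .$$

The critic step does not appear in this recursion. Appendix D solves it, which proves Theorem 3.3(a), and also proves Theorem 3.4.

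*Table 2: Constants, in the order in which they are chosen.*

| Constant | Definition | Role |
|---|---|---|
| $p_*$ | Lemma 4.3 | Probability of being outside the channel |
| $\sigma$ | Lemma 4.3 | Sensitivity of the policy at state 2 |
| $c_0$ | Lemma 4.3 | Threshold for long blocks |
| $B$ | $192/p_*$ | Strength of the barriers |
| $\kappa$ | $\sigma/(10B)$ | Scale of the return |
| $x_0$ | Large in terms of $B$ | Initial parameter |

## 5 Discussion

Under smoothness, gradient domination and sufficient exploration, the exponent $3$ is a property of Algorithm 1 itself. No analysis that uses only these assumptions can lower it, whether it tracks bias or variance. Even when the actor alone is fast, as on the hard instance, Theorem 3.2 shows that $O(\epsilon^{-2})$ samples require $\eta_k/\beta_k\ge\tilde\Omega(\epsilon^{-1/2})$ at some iteration.

**What remains open?** We do not refute the $O(\epsilon^{-2})$ hypothesis for the tabular parameterization itself. Our results show that a proof of it must use further structure of that parameterization. The logits of our example have unbounded third derivatives, so smoother classes, such as log-linear policies, may admit a smaller exponent. Step sizes that depend on the samples are not covered. We also do not know whether the factor $\log^2(1/\epsilon)$ in Theorem 3.2 can be removed.

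## Appendix A: Supporting Results

### A.1 The Landscape

*Proof of Lemma 4.1.* We work on the larger strip $x\ge x_0-1$, $|y|\le0.4$. Put $m=\sqrt{w^2+y^2}\le\frac12$ and $F(w,y)=w^2\chi$. On this strip,
$$-w\le w'\le0,\qquad |w''|\le w,\qquad 0\le\varphi''\le\varphi'\le1/w,\qquad w^2\varphi'=e^{-x},$$
$$0\le F\le w^2,\qquad \partial_wF=2w\chi^2,\qquad \partial_yF=2w^4y/m^4 .$$

Item 1 follows from $2Bw^2\le e^{-x}/8$. Differentiating (1) in $x$ gives item 2, with
$$\tau_1=1+m-ww'/m\in[1,1+2m],\qquad \tau_2=2(1+\sin\varphi)\chi\,ww'e^x,$$
and $|\tau_2|\le4x^2e^{-x}\le\frac14$. Item 3 follows from
$$\partial_yf=e^{-x}y/m+2B(1+\sin\varphi)w^4y/m^4$$
and $|y|/m=\sqrt\chi$.

If $B\chi\le\frac25$, item 2 gives $|\partial_xf|\ge e^{-x}/2$. Otherwise item 3 gives $|\partial_yf|\ge e^{-x}/(2\sqrt B)$. With item 1, this proves item 4.

Next we bound the derivatives. As a function of $(w,y)$, $m$ has gradient of norm $1$ and Hessian of norm at most $1/w\le e^x$. So the first term of (1) has bounded derivatives up to order two. The function $F$ is homogeneous of degree two and smooth away from the origin, so its Hessian is bounded. Also $\|\nabla F\|\le3w$ and $F\le w^2$, while the first two derivatives of $\sin\varphi$ are $O(1/w)$ and $O(1/w^2)$. The product rule now bounds the derivatives of the second term.

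Finally, take a smooth cutoff $\zeta$ with values in $[0,1]$ and bounded derivatives, equal to $1$ near $\Theta$ and supported inside the larger strip. Then $\zeta f+1-\zeta$ is the required extension. ∎

### A.2 The Instance

*Proof of Lemma 4.2.* All action probabilities lie in $[\frac13,\frac23]$, so Assumption 2.1 follows from Lemma 4.1. The values of the four states are $1-\kappa f/2$, $0$, $2$ and $-2$. Hence $J=\frac14-\kappa f/8$ and $J^*=\frac14$. Also $d^\pi(1)=d^\pi(2)=\frac18$, and every state-action pair has occupation at least $\frac1{24}$.

*Exploration.* Let $\bar d(s,a)=d^\pi(s)\pi(a|s)$, and let $\|\cdot\|_{\bar d}$ be the weighted Euclidean norm. We have $\gamma\bar d^TP_\pi\le\bar d^T$ entrywise, so Jensen's inequality gives $\gamma\|P_\pi e\|_{\bar d}^2\le\|e\|_{\bar d}^2$. By Cauchy–Schwarz,
$$\langle e,M_\theta e\rangle\ge(1-\sqrt\gamma)\|e\|_{\bar d}^2\ge\|e\|^2/100 .$$

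*Recursions.* By induction, the TD error is zero at every pair except $(2,+)$. There the target $\gamma Q_k(s',a')$ is a uniform sign. This gives the recursion for $q_k$, and $|q_k|\le1$.

With two actions and $\gamma=\frac12$, the actor's increment is
$$2\eta_kW_k\,[Q_k(s_k,+)-Q_k(s_k,-)]\,\nabla\pi_{\theta_k}(+|s_k),$$
which gives (2). We have $W_k\in[\frac12,2]$ and $E[W_k\mid\mathcal F_k,s_k]=\sum_a(1-\pi_{\theta_k}(a|s_k))=1$, which gives the conditional means. On $\Theta$, the bounds (3) follow from $|\partial_xf|\le2Be^{-x}$ and $|\partial_yf|\le5Bw$.

*Invariance.* Let $\theta_k\in\Theta$. If $|y_k|\ge0.2$, then $\psi'(y_k)=0$ and $|y|$ does not increase. Otherwise $|y_{k+1}|\le0.2+5\sigma<0.3$.

If $\varphi(x_k)\le\pi+1$, then $\cos\varphi(x_k)<-\frac14$, so $x$ does not decrease. Otherwise, since $\varphi'$ is increasing, $x_k-x_0\ge1/\varphi'(x_k)=x_k^2e^{-x_k}$. This exceeds the bound on the step in (3).

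Thus $\theta_{k+1}\in\Theta$, and Assumption 2.2 holds with $c_g=4\sqrt B$. ∎

## Appendix B: Deriving the Lower Bound

### B.1 Critic Noise

Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The constants $C$, and those implicit in $\asymp$, are absolute and independent of $\sigma$ and $B$.

For martingale differences $d_i$, the inequalities of Burkholder and Minkowski give $\|\sum d_i\|_4^2\le C\sum\|d_i\|_4^2$. Hence, if $\|d_i\|_4\le K\|d_i\|_2$ for all $i$, where $K\ge1$, then for every constant $b$,
$$\Big\|b+\sum d_i\Big\|_4\le CK\Big\|b+\sum d_i\Big\|_2 .\tag{4}$$
We also use the Paley–Zygmund inequality in the form
$$\Pr\big(|Y|\ge\tfrac12\|Y\|_2\big)\ge\tfrac9{16}\,\|Y\|_2^4/\|Y\|_4^4 .\tag{5}$$

*Proof of Lemma 4.3.* Condition on $\mathcal F_j$ throughout. We take $c_0\le10^{-4}$, which forces $h\le0.01$.

By (3), during the window $x$ moves by at most $8\sigma$ and $y$ by at most $40\sigma\le0.04$. If $|y_j|>0.05$, the claim is immediate. Otherwise $\psi'(y_i)=\sigma$ throughout the window. Since $|w'|\le w$, we also have $w(x_i)\le h$. So the terms involving $\partial_yf$ in (2) have total absolute value at most $h$.

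The sampling probabilities depend on $y_i$. We first analyze a process without this dependence, and then compare the two.

**Step 1: A frozen process.** Generate the samples from independent uniform variables $U_i\in[0,1]$ and independent signs $\xi_i$. Select $(2,+)$ if $U_i\le\pi_{\theta_i}(+|2)/8$, and select $(2,-)$ on the rest of $[0,\frac18]$. Then $I_i=I(y_i,U_i)$ and $H_i=H(y_i,U_i)$ for fixed functions $I$ and $H$. Because $|\psi'|\le\sigma$ and the action probabilities lie in $[\frac13,\frac23]$,
$$E|I(y,U)-I(y',U)|\le2\sigma|y-y'|,\qquad E|H(y,U)-H(y',U)|\le2\sigma|y-y'| .\tag{6}$$

Starting from $(\tilde y_j,\tilde q_j)=(y_j,q_j)$, define recursively
$$\tilde I_i=I(E\tilde y_i,U_i),\qquad \tilde H_i=H(E\tilde y_i,U_i),$$
$$\tilde y_{i+1}=\tilde y_i+2\sigma\eta_i\tilde H_i\tilde q_i,\qquad \tilde q_{i+1}=\tilde q_i+\beta_i\tilde I_i(\xi_i-\tilde q_i).$$
The pair $(\tilde I_i,\tilde H_i)$ is independent of the past. We have $p_i:=E\tilde I_i\ge\frac1{24}$, $E\tilde H_i=\frac18$ and $\operatorname{Var}\tilde H_i\asymp1$. Let $S$ be the standard deviation of $\tilde y_k$.

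**Step 2: Moments.** Put $\omega_i=\tilde I_i\xi_i-(\tilde I_i-p_i)\tilde q_i$. These are martingale differences with $|\omega_i|\le2$ and $E\omega_i^2\ge p_i$, and
$$\tilde q_{i+1}=(1-\beta_ip_i)\tilde q_i+\beta_i\omega_i .$$
With $\Pi_{i,l}=\prod_{i<m<l}(1-\beta_mp_m)$, this gives
$$\tilde q_l=E\tilde q_l+\sum_{j\le i<l}\Pi_{i,l}\,\beta_i\,\omega_i .$$
By (4), $\|\tilde q_l\|_4\le C\|\tilde q_l\|_2$. Substituting the last display into the recursion for $\tilde y$ gives, for $n\le k$,
$$\tilde y_n-E\tilde y_n=\sigma\sum_{j\le i<n}d_{i,n},$$
where
$$d_{i,n}=2\eta_i\big(\tilde H_i-\tfrac18\big)\tilde q_i+t_{i,n}\,\omega_i,\qquad t_{i,n}=\frac{\beta_i}4\sum_{i<l<n}\eta_l\,\Pi_{i,l}.$$

For fixed $n$, the $d_{i,n}$ are martingale differences. The part $t_{i,n}\tilde I_i\xi_i$ is orthogonal to the rest of $d_{i,n}$, so
$$\|d_{i,n}\|_2^2\ge p_i\,t_{i,n}^2 .\tag{7}$$
The triangle inequality then gives $\eta_i\|\tilde q_i\|_2\le C\|d_{i,n}\|_2$. Together with the fourth-moment bound on $\tilde q_i$, this yields
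$$\|d_{i,n}\|_2\asymp\|d_{i,n}\|_4\asymp\eta_i\|\tilde q_i\|_2+t_{i,n}.$$
Since $t_{i,n}$ is nondecreasing in $n$,
$$\|\tilde y_n-E\tilde y_n\|_2\le CS\qquad(j\le n\le k).\tag{8}$$
Moreover, (4) and (5) give an absolute $p_*\in(0,\frac12)$ with
$$\Pr(|\tilde y_k|\ge S/2)\ge2p_* .\tag{9}$$

**Step 3: The variance is large.** By telescoping,
$$\sum_ip_i\,t_{i,k}=\frac14\sum_{l=j}^{k-1}\eta_l\Big[1-\prod_{j\le i<l}(1-\beta_ip_i)\Big].$$
If $\sum_{j\le i<l}\eta_i\ge1$, the bracket is at least $1-e^{-1/(24\Gamma)}\ge1/(48\Gamma)$. The steps $\eta_l$ at the remaining indices sum to less than $2$, while the total is at least $3$. Hence $\sum_ip_it_{i,k}\ge1/(192\Gamma)$. By (7) and Cauchy–Schwarz,
$$S\ge\frac{\sigma}{192\,\Gamma\sqrt{k-j}}\ge\frac{\sigma h}{192\sqrt{c_0}} .\tag{10}$$

**Step 4: Comparison.** Let $\Delta=\max_{j\le i\le k}E|y_i-\tilde y_i|$. By (6) and (8), both $E|I_i-\tilde I_i|$ and $E|H_i-\tilde H_i|$ are at most $\varepsilon':=2\sigma(\Delta+CS)$. We have
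$$q_{i+1}-\tilde q_{i+1}=(1-\beta_i\tilde I_i)(q_i-\tilde q_i)+\beta_i(I_i-\tilde I_i)(\xi_i-q_i),$$
and therefore
$$E|q_{i+1}-\tilde q_{i+1}|\le(1-\beta_i/24)\,E|q_i-\tilde q_i|+2\beta_i\varepsilon' .$$
By induction, $E|q_i-\tilde q_i|\le48\varepsilon'$. Summing the differences between the increments of $y$ and $\tilde y$ gives
$$\Delta\le h+2\sigma\cdot8\cdot(1+2\cdot48)\,\varepsilon'\le h+C\sigma^2(\Delta+S).$$

Fix $\sigma\le10^{-3}$ so small that this implies $\Delta\le2h+p_*S/8$. Then fix $c_0$ so small that (10) gives $h\le p_*S/16$. Now $\Delta\le p_*S/4$, and Markov's inequality gives $\Pr(|y_k-\tilde y_k|\ge S/4)\le p_*$. By (9), $|y_k|>S/4>h$ with probability at least $p_*$. ∎

### B.2 Crossing the Gates

*Proof of Lemma 4.4.* Take $X_0>x_0$ large. Put
$$h=4w(X),\qquad O_k=\mathbf 1\{|y_k|>h\},\qquad \Lambda=B/48=4/p_* .$$
Then $2n_*=c_0/(\Gamma h)^2$.

**Step 1: What a crossing requires.** On $[X,X+1]$ we have $e^X/X^2\le\varphi'\le e^{X+1}/X^2$. So this interval contains at least $e^X/(7X^2)$ gates, each of length at least $\frac{2\pi}3X^2e^{-X-1}$.

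Suppose $x_k$ lies in one of these gates. If $O_k=1$, then $\chi\ge\frac12$. Item 2 of Lemma 4.1 therefore gives $-e^{x_k}\partial_xf(\theta_k)\le2-BO_k/8$, and hence
$$x_{k+1}-x_k\le2\kappa e^{-X}\eta_kZ_k(1-\Lambda O_k).\tag{11}$$

Suppose $x$ reaches $X+1$ by time $T$, and fix one of these gates. Let $k_2$ be the first time at which $x$ reaches or passes its right endpoint. Let $k_1-1$ be the last earlier time at which $x$ is strictly to the left of the gate. Then $x_k$ lies in the gate for $k_1\le k<k_2$. By (3), $x_{k_1}$ is within $e^{-X}$ of the left endpoint, so $x_{k_2}-x_{k_1}\ge X^2e^{-X}/2$. Summing (11) gives
$$\sum_{k=k_1}^{k_2-1}\eta_kZ_k(1-\Lambda O_k)\ge\frac{X^2}{4\kappa}\ge250X^2 .\tag{12}$$
The intervals $[k_1,k_2)$ of different gates are disjoint.

**Step 2: Short blocks contribute little.** Consider the blocks completed within the first $T$ iterations. Call a block *good* if it has a predecessor and neither of the two is long. Call it *bad* otherwise.

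For a good block $n$, let $j$ be the first index of its predecessor. For $k$ in block $n$, set $\hat O_k=O_k$ if $w(x_j)\le h/2$, and $\hat O_k=1$ otherwise. Define
$$Y_n=\sum_{k\in\text{block }n}\eta_kZ_k(1-\Lambda\hat O_k).$$
For a bad block, set $Y_n=0$.

The actor steps of any block sum to less than $4$, so $|Y_n|\le8\Lambda$. For a good block, Lemma 4.3 gives $E[\hat O_k\mid\mathcal F_j]\ge p_*$. Since $E[Z_k\mid\mathcal F_k]=\frac18$,
$$E[Y_n\mid\mathcal F_j]\le\tfrac38(1-\Lambda p_*)\le-1 .$$
Take $c_1=1/(64\Lambda^2)$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $E[e^{c_1Y_n}\mid\mathcal F_j]\le1$.

Thus $\exp(c_1\sum Y_n)$ is a supermartingale along the even blocks, and also along the odd blocks. Apply the maximal inequality from each starting block and for each parity. Outside an event of probability $2Te^{-c_1X^2}$, every run of consecutive blocks satisfies
$$\sum Y_n\le2X^2 .\tag{13}$$

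**Step 3: Counting.** Suppose that (13) holds and that $x$ reaches $X+1$. On a good block contained in $[k_1,k_2)$ we have $w(x_j)\le e^{8\sigma}w(X)\le h/2$, so $\hat O_k=O_k$. The good blocks therefore contribute at most $2X^2$ to (12).

Each bad block contributes at most $8$, as does each of the at most two partial blocks. So $[k_1,k_2)$ contains at least $(248X^2-16)/8\ge30X^2$ bad blocks. Summing over the gates gives at least $4e^X$ bad blocks. But with fewer than $e^X$ long blocks there are fewer than $2e^X+1$ bad ones, a contradiction. ∎

### B.3 Noise from the Actor

*Proof of Proposition 3.5.* Split state $2$ into two states, each with initial probability $\frac18$ and with the rewards and policy of state $2$. Action $+$ leads to $\oplus$ from the first and to $\ominus$ from the second, so its Q-values are $1$ and $-1$. Action $-$ is unchanged.

The return is the same as before. A critic started at the true values remains exact for all $\beta_k$. The actor follows (2), with $q_k$ replaced by a fresh uniform sign $\xi_k$. The proof of Lemma 4.2 still applies, with $\lambda$ halved.

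In the proof of Lemma 4.3, $y_k$ is now within $h$ of $y_j+2\sigma\sum_i\eta_iH_i\xi_i$. The terms $\eta_iH_i\xi_i$ are martingale differences whose $L^2$ and $L^4$ norms are $\asymp\eta_i$. Also $\sum_i\eta_i^2\ge9/(k-j)$. So (4) and (5) give the conclusion of that lemma for $k-j\le c_0/h^2$, with suitable $p_*,c_0$ and no condition on $\beta_i$. The proofs of Lemma 4.4 and Theorem 3.2 then apply with $\Gamma=1$. ∎

## Appendix C: Deriving Recursions

*Proof of Lemma 4.5.* Put $e_k=Q_k-Q^k$ and $\rho_k=\eta_k/\beta_k$. For the analysis only, define an averaged parameter and its lag by
$$\bar\theta_0=\theta_0,\qquad \bar\theta_{k+1}=\bar\theta_k+\beta_ku_k,\qquad u_k=\theta_k-\bar\theta_k .$$
We track
$$\delta_k=J^*-EJ^k,\qquad g_k^2=E\|\nabla J^k\|^2,\qquad z_k^2=E\|e_k\|^2,\qquad r_k^2=E\|u_k\|^2 .$$

The constants $C$ depend only on the instance. The sequence $\rho_k$ is nonincreasing. We consider $k$ so large that $\rho_k\le\rho_*$, for a small $\rho_*\le1$ chosen below, and that $\rho_{k-1}-\rho_k\le\rho_k\eta_k$. The second condition holds eventually because $\alpha<1$.

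By induction, $\|Q_k\|_\infty\le(1-\gamma)^{-1}$. So $e_k$ is bounded, $\|\theta_{k+1}-\theta_k\|\le C\eta_k$, and $\|e_{k+1}-e_k\|\le C\beta_k$. Define
$$G_\theta Q=(1-\gamma)^{-1}\sum_{s,a}d^{\pi_\theta}(s)\,Q(s,a)\,\nabla\pi_\theta(a|s).$$
The policy gradient theorem, the Bellman equation and the smoothness of $Q^{\pi_\theta}$ give
$$\begin{aligned}
E[\theta_{k+1}-\theta_k\mid\mathcal F_k]&=\eta_k(\nabla J^k+G_{\theta_k}e_k),\\
E[Q_{k+1}-Q_k\mid\mathcal F_k]&=-\beta_kM_{\theta_k}e_k,\\
\big\|E[Q^{k+1}-Q^k\mid\mathcal F_k]\big\|&\le C\eta_k(\|\nabla J^k\|+\|e_k\|)+C\eta_k^2 .
\end{aligned}\tag{14}$$

**Actor.** Let $b_k=E\langle\nabla J^k,G_{\theta_k}e_k\rangle$. The smoothness of $J$ gives
$$\delta_{k+1}\le\delta_k-\eta_kg_k^2-\eta_kb_k+C\eta_k^2 .\tag{15}$$

**Critic.** Expanding the square and using (14) and Assumption 3.1,
$$z_{k+1}^2\le(1-2\lambda\beta_k)z_k^2+C\eta_k(g_kz_k+z_k^2)+C\beta_k^2 .$$
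For small $\rho_*$, Young's inequality yields
$$z_{k+1}^2\le(1-\lambda\beta_k)z_k^2+C\rho_k\eta_kg_k^2+C\beta_k^2 .\tag{16}$$

**Lag.** We have $u_{k+1}=(1-\beta_k)u_k+\theta_{k+1}-\theta_k$, so $\|u_k\|\le C\rho_0$ by induction. Expanding the square in the same way gives
$$r_{k+1}^2\le(1-\beta_k/2)r_k^2+C\rho_k\eta_k(g_k^2+z_k^2)+C\eta_k^2 .\tag{17}$$

**Corrector.** Let $v(\theta)=M_\theta^{-T}G_\theta^T\nabla J(\theta)$. Since $\|M_\theta^{-1}\|\le1/\lambda$, the function $v$ is bounded and Lipschitz, and $\|v(\bar\theta_k)\|\le C(\|\nabla J^k\|+\|u_k\|)$. Put $\Phi_k=E\langle v(\bar\theta_k),e_k\rangle$. Then
$$|\Phi_k|\le C(g_k+r_k)z_k ,\tag{18}$$
and
$$\Phi_{k+1}-\Phi_k=E\langle v(\bar\theta_{k+1})-v(\bar\theta_k),e_{k+1}\rangle+E\langle v(\bar\theta_k),Q_{k+1}-Q_k\rangle-E\langle v(\bar\theta_k),Q^{k+1}-Q^k\rangle .$$

The first term is $O(\beta_kr_k(z_k+\beta_k))$. By (14), replacing $v(\bar\theta_k)$ with $v(\theta_k)$ shows that the second is $-\beta_kb_k+O(\beta_kr_kz_k)$. The third is $O(\eta_k(g_k+r_k)(g_k+z_k)+\eta_k^2)$.

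Multiply by $\rho_k$ and subtract from (15), so that $b_k$ cancels. Using
$$\eta_kr_kz_k\le\beta_kr_k^2+\rho_k\eta_kz_k^2,\qquad \eta_k\beta_kr_k\le\beta_kr_k^2+\eta_k^2,$$
we obtain
$$\delta_{k+1}-\delta_k-\rho_k(\Phi_{k+1}-\Phi_k)\le-\eta_kg_k^2+C\big[\beta_kr_k^2+\rho_k\eta_k(g_k^2+z_k^2)+\eta_k^2\big].\tag{19}$$

**Lyapunov Term.** Define
$$V_k=\delta_k-\rho_{k-1}\Phi_k+K_1\rho_k^2z_k^2+K_2r_k^2 .$$
Its increment consists of the left side of (19), the term $(\rho_{k-1}-\rho_k)\Phi_k$, and the increments of the last two summands. By (18), the second of these is bounded by a multiple of the bracket in (19). The last two are bounded using (16), (17) and $\rho_{k+1}\le\rho_k$. Choose $K_2$ large, then $K_1$ large, and then $\rho_*$ small. This gives
$$V_{k+1}\le V_k-\tfrac12\eta_kg_k^2-\rho_k\eta_kz_k^2-\beta_kr_k^2+C\eta_k^2 .\tag{20}$$

Since $J$ is smooth on $\mathbb R^d$ and bounded above by $J^*$, we have $g_k^2\le C\delta_k$. So (18) gives
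$$|\rho_{k-1}\Phi_k|\le\tfrac12\delta_k+r_k^2+C\rho_k^2z_k^2,$$
with $C$ independent of $K_1$ and $K_2$. Put $N_k=\delta_k+\rho_k^2z_k^2+r_k^2$. If $K_1$ and $K_2$ were chosen large enough, then $N_k/2\le V_k\le CN_k$.

Finally, Assumption 2.2 gives $\delta_k\le c_gg_k$, and both $\rho_kz_k$ and $r_k$ are bounded. The three subtracted terms in (20) therefore total at least $c\eta_kN_k^2$ for some $c>0$. This proves the lemma. ∎

## Appendix D: Solving Recursions

The following is a variant of the comparison arguments of Fatkhullin et al. (2022) and Kumar et al. (2024).

**Lemma D.1.** *Let $\eta_k=\bar\eta(k+1)^{-\alpha}$, where $\bar\eta\in(0,1]$ and $0\le\alpha<1$. Let $0<m\le1-\alpha$. Suppose that, for all large $k$, $V_k\ge0$ and*
$$V_{k+1}\le V_k-c\eta_kV_k^2+C\eta_kk^{-2m}.$$
*Then $V_k=O(k^{-m})$.*

*Proof.* Suppose the hypotheses hold for $k\ge k_1\ge4$. Let $\bar V_k=Kk^{-m}$, so that $\bar V_{k+1}\ge(1-1/k)\bar V_k$. For large $K$ we have $V_{k_1}\le\bar V_{k_1}$ and, for all $k\ge k_1$,
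$$Ck^{-2m}\le\min\big(\bar V_k/4,\;c\bar V_k^2/8\big),\qquad c\eta_k\bar V_k/8\ge1/k .$$
If $V_k\le\bar V_k/2$, then $V_{k+1}\le\frac34\bar V_k\le\bar V_{k+1}$. If $\bar V_k/2<V_k\le\bar V_k$, then $V_{k+1}\le\bar V_k-c\eta_k\bar V_k^2/8\le\bar V_{k+1}$. The claim follows by induction. ∎

*Proof of Theorem 3.3(a).* Apply Lemma D.1 to Lemma 4.5, with $m=\min(\alpha/2,1-\alpha)$. ∎

*Proof of Theorem 3.4.* We use the notation of Appendix C, so that $z_k^2=Eq_k^2$. By (2), the actor's increment has conditional mean $\eta_k(\nabla J^k+O(|q_k|))$ and norm at most $C\eta_k(\|\nabla J^k\|+|q_k|)$. For small $\bar\eta$, smoothness and gradient domination give
$$\delta_{k+1}\le\delta_k-\frac{\eta_k}{2c_g^2}\,\delta_k^2+C\eta_kz_k^2 .$$

(a) Here $z_k=0$. Apply Lemma D.1 with $m=1-\alpha$.

(b) By (2), $z_{k+1}^2\le(1-\beta_k/24)z_k^2+\beta_k^2$. By induction, $z_k^2\le48^2/(k+48)$. Apply Lemma D.1 with $m=\frac12$.

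(c) Let $\beta_k=\beta$. For large $k$, put $n=\lceil(24/\beta)\log k\rceil$ and $j=k-n$. By (3), for $j\le i<k$ the probability $E[I_i\mid\mathcal F_i]$ differs by at most $n\eta_j$ from $E[I_j\mid\mathcal F_j]$, which is at least $\frac1{24}$. Hence
$$\big|E[q_{i+1}\mid\mathcal F_j]\big|\le(1-\beta/24)\,\big|E[q_i\mid\mathcal F_j]\big|+\beta n\eta_j .$$
Iterating gives $\|Q^k-EQ_k\|=|Eq_k|\le1/k+24n\eta_j=O(\eta_k\log k)$. ∎
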